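\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\overline\Phi}

\begin{document}
\title{Sharp stability of P\'olya's characterization and uniform power of the corresponding tests with estimated location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2$ be i.i.d. If $X_1$ and $(X_1+X_2)/\sqrt2$ are $\eps$-close in Kolmogorov distance, then $X_1$ is within $C\eps\log(2/\eps)$ of a normal law. No moments are assumed, and the order cannot be improved. The same holds for all normalized linear forms with positive coefficients, and for generic ones the exact constant and the extremal shape are found. The sharp order is also obtained for the $\omega^2$ distance. It follows that the $\omega^2$-type normality test based on this characterization has uniform detection rate exactly $n^{-1/3}$, and the Kolmogorov-type test exactly $n^{-1/2}\log n$. A modified statistic attains $n^{-1/2}$.
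\end{abstract}

{\small\textbf{keywords:} stability of characterizations, V-statistics, goodness-of-fit, separation rate}

\textbf{MSC(2020):} 62E10, 62G10, 62G20

\section{Introduction}

Many goodness-of-fit tests compare the V-empirical distribution functions of two statistics that are equidistributed only under the null hypothesis. The idea is due to Linnik \cite{linnik}, and its development is surveyed in \cite{nikitin}. Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{cmo} found the null limit of $L^2$-type statistics of this kind when parameters are estimated. One of their examples is an $\omega^2$-type normality test based on P\'olya's characterization \cite{polya}, which also underlies the tests in \cite{muliere,litvinova}. Such tests are assessed by their local efficiency along selected parametric families. This leaves open how much can be lost, over all alternatives, by measuring the defect in the characterization instead of the distance from the null family. That is a question about the stability of the characterization.

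The stability of P\'olya's theorem in Kolmogorov distance was studied by Meshalkin \cite{meshalkin}, who showed, under a third moment condition, that a defect $\eps$ implies distance $O(\eps^{1/3})$ from the normal law. Yanushkevichius \cite{yan} obtained $O(\eps^{1-2/r})$ when the $r$-th absolute moment is bounded and the first $r-1$ moments are exactly normal. He also treated unequal coefficients. Related work can be found in \cite{shiganov} and \cite[Chapter 9]{klr}. To our knowledge the true order has not been determined.

Here we determine it, with no assumption on the distribution. The order is $\eps\log(1/\eps)$, and for generic coefficients we find the exact constant. We also solve the problem for the $\omega^2$ distance. In addition, we derive the exact uniform detection rates of the corresponding tests. For the test from \cite{cmo} the loss against the Cram\'er--von Mises test is polynomial.

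Two classical ideas enter the proof. Truncation at a level of order $\sqrt{\log(1/\eps)}$ goes back to Sapogov's work on Cram\'er's theorem (see \cite{bcg}). The analysis of the exact equation by Mellin transforms and renewal theory comes from \cite{linnik,durrett}. The main new step is Lemma \ref{clip}, where the positivity of the two tails bounds the only perturbations that the equation itself cannot see.

Fix $m\ge2$ and $a_1,\dots,a_m>0$ with $\sum a_j^2=1$. Put
\[
b_j=\sqrt{1-a_j^2},\qquad A=\sum_j a_j>1,\qquad \kappa=\sum_j a_j^2\log(1/a_j).
\]
The coefficients are \emph{arithmetic} if all $\log a_j$ lie in $\lambda\mathbb Z$ for some $\lambda>0$. The largest such $\lambda$ is the span. P\'olya's case $a_1=a_2=2^{-1/2}$ is arithmetic, with $\lambda=\kappa=\frac12\log2$.

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$, and let $\T F$ be the d.f. of $S=\sum_{j\le m}a_jX_j$. Let $\Phi_\sigma$ be the d.f. of $N(0,\sigma^2)$, $\sigma\ge0$. Let $Z$ be standard normal with d.f. $\Phi$ and density $\phi$, and put $\bP=1-\Phi$ and $g(t)=e^{-t^2/2}$. The characterization states that $\T F=F$ if and only if $F=\Phi_\sigma$ for some $\sigma\ge0$ (see \cite{laha} for this moment-free form). With $\|\cdot\|$ the supremum norm and $\Delta=F-\T F$, define
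\[
\eps(F)=\|\Delta\|,\qquad \omega^2(F)=\int\Delta^2dF,\qquad d(F)=\inf_{\sigma\ge0}\|F-\Phi_\sigma\|.
\]
For continuous $F$ we also use the distances from the family $\mathcal N$ of all non-degenerate normal laws,
\[
\delta_\infty(F)=\inf_{G\in\mathcal N}\|F-G\|,\qquad \delta_2(F)=\inf_{G\in\mathcal N}\Big(\int(F-G)^2dF\Big)^{1/2}.
\]
A continuous $F$ is at distance at least $\frac12\ge\delta_\infty(F)$ from every point mass, so $\delta_2\le\delta_\infty\le d$.

\section{Main results}

Let $\mathfrak m(\eps)=\sup\{d(F):\eps(F)\le\eps\}$ and
\[
h(x)=-\int_0^\infty t\cos(tx)g(t)\,dt,\qquad\text{so that}\quad \|h\|=-h(0)=1.
\]

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on the coefficients, such that for every d.f. $F$
\[
d(F)\le C\,\eps(F)\log\frac2{\eps(F)}.
\]
\item[(ii)] For all coefficients, $\liminf_{\eps\to0}\mathfrak m(\eps)/(\eps\log(1/\eps))\ge1/\kappa$. For non-arithmetic coefficients,
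\[
\mathfrak m(\eps)\sim\frac1\kappa\,\eps\log\frac1\eps,\qquad\eps\to0.
\]
In P\'olya's case, $2.885<\mathfrak m(\eps)/(\eps\log(1/\eps))<2.889$ for all small $\eps$.
\item[(iii)] Let the coefficients be non-arithmetic, $0<\eps_n=\eps(F_n)\to0$ and $d(F_n)\asymp\eps_n\log(1/\eps_n)$. Then, for suitable $\sigma_n>0$ and suitable signs, uniformly in $x$,
\[
F_n(\sigma_nx)=\Phi(x)\pm d(F_n)h(x)+o(d(F_n)).
\]
\end{enumerate}
\end{theorem}

We first linearize $\T$. For $0<a\le1$ and $b=\sqrt{1-a^2}$ put
\[
L_aH(x)=EH\Big(\frac{x-bZ}a\Big),\qquad L=\sum_jL_{a_j}.
\]
Then $L_aL_{a'}=L_{aa'}$. Let $H=F-\Phi$, and let $\nu_j$ be the signed measure with distribution function $H(x/a_j)$. Expanding the convolution gives
\begin{equation}\label{lin}
\T F=\Phi+LH+\sum_{\mathcal J\subset\{1,\dots,m\},\ |\mathcal J|\ge2}Q_{\mathcal J},
\end{equation}
where $Q_{\mathcal J}$ is the distribution function of the convolution of the $\nu_j$, $j\in\mathcal J$, with $N(0,\sum_{j\notin\mathcal J}a_j^2)$. We also use the bound $\|\T F-\T G\|\le m\|F-G\|$. For a finite word $w$ in the letters $1,\dots,m$, let $a_w$ be the product of the corresponding coefficients, with $a_\emptyset=1$. Since $\sum_ja_j^3<1$, we have $\sum_wa_w^3<\infty$.

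The origin of the logarithm is as follows. One has $Lh=h$ and $h(x)\sim x^{-2}$. Hence $\Phi+\eta h$ solves the equation to first order, and it exceeds $1$ only beyond $x\approx\sqrt{2\log(1/\eta)}$. There the perturbation has already dropped to order $\eta/\log(1/\eta)$.

The upper bounds are proved along sequences of d.f.'s, whose index is suppressed. The constants $c,C$ are positive and may change from line to line. We use two conditions.

\begin{cond}\label{c1}
$0<\eta=\|F-\Phi\|\to0$ and $\eps=\eps(F)=o(\eta)$.
\end{cond}

\begin{cond}\label{c2}
The level $R$ satisfies $\eta^2\le\bP(R)=o(\eta)$, and
\[
I:=\max_\pm\int_0^Rx\,|\Delta(\pm x)|\,dx=O(\eta).
\]
\end{cond}

\begin{lemma}\label{compact}
Let $\eps(F)\to0$, $d(F)>0$ and $\eps(F)=o(d(F))$. Then, along a subsequence and after rescaling each $F$, Condition \ref{c1} holds with $\eta=d(F)$.
\end{lemma}

\begin{proof}
Define $q_0\in(0,1)$ by $m(1-q_0)^{m-1}=\frac32$, and let $q=P(X\ne0)$. If $q\le q_0$, then
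\[
q+2\eps\ge P(S\ne0)\ge mq(1-q)^{m-1}\ge\tfrac32q,
\]
so $d(F)\le q\le4\eps$. Hence eventually $q>q_0$, and we can rescale so that $P(|X|>1)\le q_0\le P(|X|\ge1)$.

Take a subsequence converging weakly on $[-\infty,\infty]$, and let $q_\infty\le q_0$ be the limiting mass at $\pm\infty$. Considering the event that exactly one summand escapes to infinity, and using $\eps\to0$, we get
\[
q_\infty=\lim_{M\to\infty}\liminf P(|S|>M)\ge mq_\infty(1-q_\infty)^{m-1}\ge\tfrac32q_\infty.
\]
Thus $q_\infty=0$. The limit is a fixed point of $\T$ other than $\Phi_0$, so it is $\Phi_\sigma$ with $\sigma>0$, and the convergence is uniform. Therefore $d(F)\to0$, and the infimum defining $d(F)$ is eventually attained at a positive scale. Rescale this scale to $1$.
\end{proof}

Let $k_K$ be the Fej\'er density, with Fourier transform $(1-|t|/K)_+$. The next lemma shows that only bounded frequencies matter, even when $F$ is discrete.

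\begin{lemma}\label{smooth}
Under Condition \ref{c1}, $\lim_{K\to\infty}\limsup\eta^{-1}\|H-H*k_K\|=0$.
\end{lemma}

\begin{proof}
Since $\|F-\T^2F\|\le(m+1)\eps$, we may replace $\T$ by $\T^2$ and assume $m\ge3$. Fix $M$, put $U=M/\eta$, and let $f$ be the characteristic function of $F$. We claim that
\begin{equation}\label{high}
\sup_{|t|\le U}|f(t)-g(t)|\to0,\qquad \int_{-U}^U|f|^2dt=O(1).
\end{equation}
Integration by parts on $[-x_0,x_0]$ gives, for $|t|\le U$,
\[
\Big|f(t)-\prod_jf(a_jt)\Big|\le(2+2x_0U)\eps+P(|X|\ge x_0)+P(|S|\ge x_0).
\]
Since $U\eps\to0$, tightness shows that the left side is uniformly $o(1)$. Fix $\delta\in(0,\frac12)$ and $t_0>0$ with $g(t_0)<\delta$. As $f\to g$ locally uniformly, eventually $|f|\le\delta$ on $[t_0,t_0/\min a_j]$. If $|f|\le\delta$ on $[t_0,t_1]$ with $t_1\ge t_0/\min a_j$, then $|f|\le\delta^2+o(1)\le\delta$ on $[t_1,\min(U,t_1/\max a_j)]$. Induction gives the first claim.

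For the second, add to $X$ an independent variable uniform on $[0,1/U]$. The sum has density at most $\phi(0)+2M$, and its characteristic function is at least $|f|/2$ in modulus on $[-U,U]$. Plancherel's theorem completes the proof of \eqref{high}.

Now consider \eqref{lin}. If $2\le|\mathcal J|<m$, then $\|Q_{\mathcal J}\|=o(\eta)$, because the convolution of $\nu_j$ with a fixed normal density tends to zero in $L^1$ by Scheff\'e's lemma. If $|\mathcal J|=m$, then
\[
\|Q_{\mathcal J}*k_U\|\le2^m\eta\,\|\nu_1*\nu_2*k_U\|_{L^1}.
\]
By \eqref{high}, $\nu_1*\nu_2*k_U\to0$ in $L^2$, and by tightness also in $L^1$. Thus $\|(\T F-\Phi-LH)*k_U\|=o(\eta)$.

The smoothing inequality \cite[XVI.3, Lemma 1]{feller} states that, for a d.f. $G_1$ and a function $G_2$ with $G_2(-\infty)=0$ and $G_2(\infty)=1$,
\[
\|G_1-G_2\|\le2\|(G_1-G_2)*k_U\|+\frac{24\|G_2'\|}{\pi U}.
\]
Both $LH$ and $(LH)'$ are uniformly $O(\eta)$. Taking $G_1=\T F$ and $G_2=\Phi+LH$, and then letting $M\to\infty$, we get $\|H-LH\|=o(\eta)$. Finally,
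$\|LH-LH*k_K\|\le C\eta\int\min(1,|x|)k_K(x)\,dx$, and this integral tends to zero as $K\to\infty$.
\end{proof}

Let $X^*=\max(-R,\min(X,R))$, with d.f. $F^*$ and mean $\mu$. Put $S^*=\sum a_jX_j^*$ and $\Delta^*=F^*-\T F^*$. The function $\Delta^*$ vanishes outside $[-AR,AR]$.

\begin{lemma}\label{clip}
Under Conditions \ref{c1} and \ref{c2},
\begin{gather}
\int x\Delta^*dx=o(\eta),\qquad\Big|\int|x|\Delta^*dx\Big|\le2I+o(\eta),\qquad N:=\int|x\Delta^*|\,dx\le4I+o(\eta),\label{cl1}\\
\|F-F^*\|=o(\eta),\qquad\int|\Delta^*|\,dx=o(\eta),\qquad\mu=o(\eta).\label{cl2}
\end{gather}
\end{lemma}

\begin{proof}
We have $R\to\infty$, $R^2\le4\log(1/\eta)$ and $\|F^*-\Phi\|\le\eta$. Write $\vartheta$ for quantities of order $\eta^2+\eta e^{-cR^2}$, so that $\vartheta R^2=o(\eta)$. Since $\mu=O(\eta R)$,
\[
\int x\Delta^*dx=\tfrac12\big(ES^{*2}-EX^{*2}\big)=\tfrac12(A^2-1)\mu^2=o(\eta).
\]

For every non-negative non-decreasing $u$ we have $Eu(X^*)\le Eu(Z)+\eta u(R)$, as one checks on indicators of half-lines. Applying this to each summand in turn gives, for $x\ge R-1$,
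\begin{equation}\label{tail}
P(S^*>x)\le\bP(x)+\eta\sum_j\bP\Big(\frac{x-a_jR}{b_j}\Big)+2^m\eta^2\le\bP(x)+\vartheta.
\end{equation}
Next, $S^*\le S$ unless some $X_j<-R$. Hence, for $x\ge0$,
\[
P(S^*>x)-P(S>x)\le\sum_jP(X_j<-R)\,P\Big(\sum_{i\ne j}a_iX_i^*>a_jR\Big)\le\sum_j2\eta\Big(\bP\Big(\frac{a_jR}{b_j}\Big)+m\eta\Big)=\vartheta.
\]
Since $\Delta^*(x)=P(S^*>x)-P(X^*>x)$, we obtain the one-sided bounds
\[
\Delta^*\le\Delta+\vartheta\ \text{ on }[0,R),\qquad\Delta^*\le\bP+\vartheta\ \text{ on }[R,AR].
\]
Also $\int_R^\infty x\bP(x)\,dx\le\bP(R)=o(\eta)$. So the integral of $(x\Delta^*)_+$ over $(0,\infty)$ is at most $I+o(\eta)$. Replacing $X$ by $-X$ gives the same bound over $(-\infty,0)$. The integrals of $x\Delta^*$ over the two half-lines sum to $o(\eta)$, so each is at most $I+o(\eta)$ in modulus. Together with $N=2\int(x\Delta^*)_+dx-\int x\Delta^*dx$, this proves \eqref{cl1}.

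Let $M\to\infty$ so slowly that $M\le R$ and $e^M\bP(R)=o(\eta)$. On $[R-M/R,R)$ we have $\bP\le Ce^M\bP(R)$, so \eqref{tail} gives $-\Delta^*\ge P(X\ge R)-o(\eta)$ there. Hence $P(X\ge R)\le2N/M+o(\eta)=o(\eta)$, and likewise for the left tail. Thus $\|F-F^*\|$ and $\|\Delta^*\|$ are $o(\eta)$. The other two claims follow from $\int|\Delta^*|dx\le2x_0\|\Delta^*\|+N/x_0$, valid for every $x_0>0$, and from $\int\Delta^*dx=(A-1)\mu$.
\end{proof}

\begin{lemma}\label{expand}
Under Conditions \ref{c1} and \ref{c2} there are numbers $s\to1$ and functions $\Psi$ such that
\[
\|F-\Phi_s-\Psi\|=o(\eta),\qquad\|\Psi\|\le C_0I/\kappa+o(\eta),
\]
where $C_0$ depends only on the coefficients. For non-arithmetic coefficients, $C_0=1$ and $\Psi$ is a multiple of $h$. In P\'olya's case, $C_0=1.0011$.
\end{lemma}

\begin{proof}
\emph{Step 1: a renewal sum.} Put $J(v)=\sum_wa_w(e^{ia_wv}-1-ia_wv)$, so that $J(-v)=\overline{J(v)}$. Let $\tau$ equal $\log(1/a_j)$ with probability $a_j^2$. Then $E\tau=\kappa$. The function $V(u)=e^{-u}J(e^u)+iu_+/\kappa$ tends to zero at $-\infty$ and satisfies
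\[
V(u)=z(u)+EV(u-\tau),\qquad z(u)=e^{-u}\big(e^{ie^u}-1-ie^u\big)+\frac i\kappa E\min(u_+,\tau).
\]
So $V$ is the convolution of $z$ with the renewal measure of $\tau$. The function $z$ is continuous and $O(e^{-|u|})$. By the renewal theorem \cite[XI.1]{feller}, as $u\to\infty$, $\kappa V(u)=\int z+o(1)$ in the non-arithmetic case and $\kappa V(u)=\lambda\sum_{k\in\mathbb Z}z(u+k\lambda)+o(1)$ in the arithmetic case. Moreover $\operatorname{Re}\int z=\int_0^\infty(\cos v-1)v^{-2}dv=-\pi/2$. Hence, for $v>0$,
\begin{equation}\label{J}
\kappa J(v)=v\Big(-\frac\pi2-i\log v+ic_0+p(\log v)\Big)+\mathcal E(v).
\end{equation}
Here $c_0$ is real and $|\mathcal E(v)|\le C_\delta+\delta v$ for every $\delta>0$. The function $p$ is zero in the non-arithmetic case. Otherwise it is bounded and $\lambda$-periodic, with mean zero.

\emph{Step 2: the characteristic function.} Let $f$ be the characteristic function of $X^*$, and
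\[
r(t)=f(t)-\prod_jf(a_jt)=-it\int e^{itx}\Delta^*(x)\,dx.
\]
Fix $K$. On $[-K,K]$ the functions $f-g$ and $r$, and their first three derivatives, are $O(\eta R^4)$. So $\log f$ is defined there, and
\[
\log f(t)-\sum_j\log f(a_jt)=-\log(1-r/f)=r+r\,(1/g-1)+r_1,
\]
with $r_1'''=O(\eta^2R^8)=o(\eta)$. By \eqref{cl2}, $r\,(1/g-1)=o(\eta)|t|^3$. Put $\ell(t)=\log f(t)-i\mu t+\frac12t^2\operatorname{Var}X^*$. Subtracting Taylor polynomials of degree two gives
\[
\ell(t)-\sum_j\ell(a_jt)=-it\int(e^{itx}-1-itx)\Delta^*(x)\,dx+o(\eta)|t|^3.
\]
For each fixed $F$ we have $\ell(t)=O(|t|^3)$, so iteration yields
\[
\ell(t)=-it\int J(tx)\Delta^*(x)\,dx+o(\eta)|t|^3 .
\]
Insert \eqref{J}. By Lemma \ref{clip}, the contribution of $\mathcal E$ and the terms $\mu t$ and $t^2\log t\int x\Delta^*dx$ are all $o(\eta)t$. Thus, uniformly for $0<t\le K$,
\begin{equation}\label{logf}
\log f(t)=-\tfrac12s^2t^2+i\pi t^2\beta(t)+o(\eta)t,
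\end{equation}
where
\begin{gather*}
s^2=\operatorname{Var}X^*+\frac2\kappa\int x(\log|x|-c_0)\Delta^*dx\to1,\qquad
\beta(t)=\gamma-\frac{q(\log t)}{\pi\kappa},\qquad\gamma=\frac1{2\kappa}\int|x|\Delta^*dx,\\
q(u)=\int_0^\infty x\Big(p(u+\log x)\Delta^*(x)+\overline{p(u+\log x)}\,\Delta^*(-x)\Big)dx.
\end{gather*}
These quantities do not depend on $K$. By \eqref{cl1}, $|\gamma|\le I/\kappa+o(\eta)$ and $\|q\|\le\|p\|N$.

\emph{Step 3: inversion.} Put
\[
\Psi(x)=-\operatorname{Re}\int_0^\infty\beta(t)e^{-itx}\,t\,g(t)\,dt.
\]
Both $\Psi$ and $\Psi'$ are uniformly $O(\eta)$. By \eqref{logf}, the Fourier transform of $F^*-\Phi_s$ equals $-\pi t\beta(t)g(t)+o(\eta)$ on $(0,K]$. Together with \eqref{cl2} this gives
\[
\|(F-\Phi_s-\Psi)*k_K\|=o(\eta)\quad\text{for every }K.
\]
In particular $\|(\Phi_s-\Phi)*k_1\|=O(\eta)$. Since $\Phi_s-\Phi=-(s-1)x\phi+O((s-1)^2)$ and $(x\phi)*k_1\ne0$, it follows that $s-1=O(\eta)$. So $\Phi_s-\Phi$ and its derivative are also $O(\eta)$. Letting $K\to\infty$ and using Lemma \ref{smooth}, we get $\|F-\Phi_s-\Psi\|=o(\eta)$.

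As $t\,g(t)\,dt$ is a probability measure on $(0,\infty)$, we have $\|\Psi\|\le\|\beta\|$. So $C_0=1+4\|p\|/\pi$ is admissible. If $p=0$, then $\Psi=\gamma h$.

\emph{Step 4: P\'olya's case.} For $0<\operatorname{Re}\zeta<1$,
\[
\int z(u)e^{-\zeta u}du=\Gamma(-1-\zeta)e^{-i\pi(1+\zeta)/2}+\frac{i\,(1-Ee^{-\zeta\tau})}{\kappa\zeta^2}.
\]
By continuity this holds at $\zeta=iy_l$, where $y_l=2\pi l/\lambda=18.129\ldots\times l$ and $l\ne0$. There the last term vanishes, and the values are the Fourier coefficients of $p$. Write $\langle\cdot\rangle$ for the mean over a period. From $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$ we get
\[
\langle|p|^2\rangle=\sum_{l\ge1}\frac{2\pi\coth\pi y_l}{y_l(1+y_l^2)}<0.00127.
\]
Also $\langle q\rangle=0$ and $\langle|q|^2\rangle\le N^2\langle|p|^2\rangle$. Under $t\,g(t)\,dt$, the density of $\log t$ modulo $\lambda$, relative to the uniform law, has Fourier coefficients of modulus $|\Gamma(1+iy_l/2)|$. It is therefore less than $1.00002$. The Cauchy--Schwarz inequality and \eqref{cl1} give
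\[
\|\Psi\|^2\le1.00002\Big(1+\frac{16\cdot0.00127}{\pi^2}\Big)\frac{I^2}{\kappa^2}+o(\eta^2),
\]
and the numerical factor is less than $1.0011^2$.
\end{proof}

For the lower bounds we construct distributions with a prescribed defect.

\begin{lemma}\label{constr}
Fix $\theta\in(0,1)$ and let $R$ be large. Let $\xi$ be an odd $C^1$ function, vanishing outside $[-R,R]$, with
\[
\|\xi'\|\le\tfrac12\phi(R),\qquad\int|\xi|\,dx\le R^{-2}\phi(R),\qquad B:=\int x\xi\,dx\ge R^{-3}\phi(R).
\]
Then there is a d.f. $F$, with mean zero and a continuous positive density, such that
\begin{enumerate}
\item[(a)] $|F'(x)-\phi(x)|\le R^C\phi(R)(1+|x|)^{-3}$ for all $x$, and $F'\le2\phi$ on $[-R,R]$;
\item[(b)] $\|\Delta-\xi\|\le R^C\phi(R)^2$;
\item[(c)] $d(F)\ge\theta B/(2\kappa)$ and $\delta_2(F)\ge cB$.
\end{enumerate}
The constants depend only on $\theta$ and the coefficients.
\end{lemma}

\begin{proof}
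Let $h_1(x)=\frac2\pi\int_0^\infty t\log t\,\sin(tx)g(t)\,dt$. The operator $L_a$ acts on $\int_0^\infty u(t)e^{itx}g(t)\,dt$ by replacing $u(t)$ with $au(at)$. Hence
\[
Lh=h,\qquad h_1-Lh_1=2\kappa\,x\phi,\qquad L_a(x\phi)=a^2x\phi.
\]
Rotating the ray of integration to $\arg t=\pi/8$ shows that, as $x\to\infty$,
\[
\int_0^\infty t^{\zeta-1}e^{itx}g(t)\,dt=\Gamma(\zeta)e^{i\pi\zeta/2}x^{-\zeta}\big(1+O(x^{-2})\big),
\]
locally uniformly in $\operatorname{Re}\zeta>0$. This formula and its $\zeta$-derivative at $\zeta=3$ give $h'(x)\sim-2x^{-3}$ and $h_1'(x)\sim2|x|^{-3}$ as $|x|\to\infty$. So, for some $x_0$,
\begin{equation}\label{heavy}
|(h_1+\theta h)'(x)|\le C(1+|x|)^{-3}\ \text{ for all }x,\qquad(h_1+\theta h)'(x)\ge c|x|^{-3}\ \text{ for }|x|\ge x_0.
\end{equation}
Define
\[
F=\Phi+H_0+\frac B{2\kappa}(h_1+\theta h),\qquad H_0=\sum_wL_{a_w}(\xi-Bx\phi).
\]

We estimate the series. For $a<1$ we have $L_a\xi(x)=a\int\psi_a(x,y)\xi(y)\,dy$, where
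\[
\psi_a(x,y)=\frac1b\,\phi\Big(\frac{x-ay}b\Big)=\frac{\phi(x)}{b\,\phi(y)}\,\phi\Big(\frac{y-ax}b\Big).
\]
For $|y|\le R$ and $a\le\max(\frac14,a_1,\dots,a_m)$, the second form gives $\psi_a\le C\phi(x)/\phi(R)$. If moreover $a\le\frac14$ and $|x|\le2R$, it gives $\psi_a\le Ce^{3R^2/8}\phi(x)$.

At $a=0$ we have $\psi_a=\phi(x)$ and $\partial_a\psi_a=xy\phi(x)$. Since $\int\xi=0$ and $\int y\xi=B$, Taylor's formula in $a$ shows that, for $a\le\frac14$, the function $L_a(\xi-Bx\phi)$ and its derivative are bounded at $x$ by
\[
Ca^3R^{-2}\phi(R)\,(R+|x|)^5\sup_{a'\le1/4,\ |y|\le R}\psi_{a'}(x,y).
\]
For the finitely many non-empty words with $a=a_w>\frac14$ we use
\[
|(L_a\xi)'(x)|\le CR^{-2}\phi(R)(R+|x|)\sup_{|y|\le R}\psi_a(x,y),
\]
and we note that $B\le\phi(R)/R$. Thus the series converges uniformly together with its derivative, and, as $R\to\infty$,
\[
H_0'=\xi'+o(1)\phi\ \text{ for }|x|\le2R,\qquad|H_0'|\le C|x|^5\phi\ \text{ for }|x|\ge2R.
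\]
With \eqref{heavy} this gives $F'\ge\phi/4$ on $[-2R,2R]$ and $F'\le2\phi$ on $[-R,R]$. For $|x|\ge2R$ we have $B\ge e^{-R^2}\ge e^{-x^2/4}$, so $F'\ge cB|x|^{-3}-C|x|^5\phi>0$. Since $H=F-\Phi$ vanishes at $\pm\infty$, $F$ is a d.f. The first form of $\psi_a$ gives $(1+|x|)^3(R+|x|)^5\psi_a\le CR^8$, which completes (a).

By construction $H-LH=\xi$. Each $Q_{\mathcal J}$ in \eqref{lin} is at most $C(\int|H'|)^2$, so (b) follows from (a).

The function $H$ is integrable, and its even part is $\theta Bh/(2\kappa)$. The Fourier transform of $h$ is $-\pi|t|g(t)$, so $\int H=0$ and $F$ has mean zero. Also $|F(0)-\frac12|=\theta B/(2\kappa)$, which gives the bound on $d(F)$.

Finally, suppose that $\int(F-G)^2dF=o(B^2)$ along a sequence with $R\to\infty$, where $G$ is the d.f. of $N(\mu,\sigma^2)$. Then, in $L^2[-1,1]$, $F-G=o(B)$ and $G-\Phi=O(R^C\phi(R))$. Hence $(\mu,\sigma)\to(0,1)$. As $\phi$ and $x\phi$ are linearly independent, both $\mu$ and $\sigma-1$ are $O(R^C\phi(R))$. The even part of $F-G$ is therefore $\theta Bh/(2\kappa)+\mu\phi+o(B)$. This cannot be $o(B)$ in $L^2[-1,1]$, since $h$ and $\phi$ are analytic and not proportional.
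\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take a sequence with $0<\eps=\eps(F)\to0$ and $d(F)\ge c\,\eps\log(1/\eps)$. By Lemma \ref{compact} we may assume Condition \ref{c1} with $\eta=d(F)$. Choose $R$ by $\bP(R)=\eta/\log(1/\eta)$. Then
\[
I\le\tfrac12\eps R^2\le(1+o(1))\,\eps\log(1/\eps),
\]
so Condition \ref{c2} holds. Lemma \ref{expand} gives
\[
\eta\le\|F-\Phi_s\|\le(C_0/\kappa+o(1))\,\eps\log(1/\eps)+o(\eta).
\]
This proves the upper bounds in (ii), since $1.0011\cdot2/\log2<2.889$. It also proves (i), since $d\le1$.

In the non-arithmetic case $F=\Phi_s+\gamma h+o(\eta)$. Here $|\gamma|\ge\eta-o(\eta)$ by the definition of $d$, and $|\gamma|\le\eta+o(\eta)$ by evaluation at $x=0$. Every subsequence has a further subsequence of this kind, which proves (iii).

For the lower bound, let $\eps$ be small and define $R>0$ by $\phi(R)=\eps R^4$, so that $R^2\sim2\log(1/\eps)$. Take
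\begin{equation}\label{xi1}
\xi(x)=\theta\eps\operatorname{sign}(x)\chi(|x|),
\end{equation}
where $\chi$ is $C^1$, $0\le\chi\le1$, $|\chi'|\le2$, $\chi=0$ outside $[\sqrt R,R]$ and $\chi=1$ on $[\sqrt R+1,R-1]$. Lemma \ref{constr} applies with $B\sim\theta\eps R^2$. It yields $\eps(F)\le\eps$ and $d(F)\ge(\theta^2/\kappa+o(1))\,\eps\log(1/\eps)$. Let $\theta\to1$, and note that $2/\log2>2.885$.
\end{proof}

\subsection{Integral distances}

We now measure the defect by integrals, and the logarithm disappears. Let $\alpha(F)$ be the largest atom of $F$. If the smallest median $m_F$ of $|X|$ is positive, put
\[
\Lambda(F)=\eps(F)+m_F^{-2}\int|x\Delta(x)|\,dx.
\]

\begin{theorem}\label{omega}
There are constants $c,C$, depending only on the coefficients, such that:
\begin{enumerate}
\item[(i)] $d(F)^3\le C\,(\omega^2(F)+\alpha(F))$ for every $F$;
\item[(ii)] for every small $r>0$ there is a continuous $F$ with mean zero, $\delta_2(F)\ge r$ and $\omega^2(F)\le Cr^3$;
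\item[(iii)] $\Lambda(F)\ge c\,d(F)$ whenever $m_F>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\alpha=\alpha(F)$, $\eps=\eps(F)$ and $G=\T F$. We have $\omega^2=\int_0^1\Delta^2(F^{-1}(u))\,du$ and $u\le F(F^{-1}(u))\le u+\alpha$. If $G(x)<u<F(x)$, then $\Delta(F^{-1}(u))\ge u-G(x)$. If $F(x)<u<G(x)$, then $-\Delta(F^{-1}(u))\ge G(x)-u-\alpha$. Hence, for every $x$,
\begin{equation}\label{local}
(|\Delta(x)|-\alpha)_+^3\le3\int_{\{u\in(0,1):\,|u-F(x)|\le\eps\}}\Delta^2(F^{-1}(u))\,du.
\end{equation}
In particular $\eps\le3\rho$, where $\rho=(\omega^2+\alpha)^{1/3}$.

If (i) fails, there is a sequence with $0<\rho=o(d(F))$. By Lemma \ref{compact} we may assume Condition \ref{c1} with $\eta=d(F)$. Choose $R$ by $\bP(R)=\max(\rho,\eta^2)$, and split $[0,R]$ into the cells
\[
\mathcal C_k=\{x\in[0,R]:k\eta\le\bP(x)<(k+1)\eta\},\qquad k\ge0.
\]
Let $\Delta_k=\sup_{\mathcal C_k}(|\Delta|-\alpha)_+$, with $\Delta_k=0$ for empty cells. For $x\in\mathcal C_k$, the integral in \eqref{local} involves only those $u$ with $(k-2)\eta\le1-u\le(k+3)\eta$. So $\sum_k\Delta_k^3\le15\omega^2$. Since $x\le\phi(x)/\bP(x)$, we have $\int_{\mathcal C_k}x\,dx\le1/k$ for $k\ge1$, and $\int_{\mathcal C_0}x\,dx\le\log(\eta/\rho)$. By H\"older's inequality,
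\[
\int_0^Rx|\Delta|\,dx\le\frac{\alpha R^2}2+3\rho\log\frac\eta\rho+(15\omega^2)^{1/3}\Big(\sum_{k\ge1}k^{-3/2}\Big)^{2/3}=o(\eta).
\]
The negative half-line is treated in the same way. So $I=o(\eta)$, and Lemma \ref{expand} gives $\eta\le\|F-\Phi_s\|=o(\eta)$, a contradiction.

(ii) Fix a non-zero $C^1$ function $\chi\ge0$, supported in $[0,1]$, with $|\chi'|\le\frac12$. Apply Lemma \ref{constr} with $\theta=\frac12$ and
\begin{equation}\label{xi2}
\xi(x)=R^{-1}\phi(R)\operatorname{sign}(x)\,\chi\big(R(R-|x|)\big).
\end{equation}
Then $B\asymp\phi(R)/R$, $\|\xi\|\le CB$ and $\delta_2(F)\ge cB$. By (a), the support of $\xi$ has $F$-probability at most $CB$. By (b), $\omega^2(F)\le CB^3+R^C\phi(R)^4\le CB^3$. Choose $R$ so that $cB=r$.

(iii) If this fails, there is a sequence with $\Lambda(F)=o(d(F))$. Normalize it by Lemma \ref{compact}, and let $\bP(R)=\eta^2$. Then $m_F$ tends to the median of $|Z|$, so $I\le m_F^2\Lambda(F)=o(\eta)$. Lemma \ref{expand} gives the same contradiction as in (i).
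\end{proof}

\section{Application}

Let $X_1,\dots,X_n$ be a sample from a continuous $F$, and consider testing $F\in\mathcal N$. Let $\widehat F_n$ be the empirical d.f., and let $\widetilde F_n(x)=\widehat F_n(x+\bar X)$ be that of the centered sample. The V-empirical d.f. of the linear form is exactly $\T\widetilde F_n$. Therefore the $\omega^2$-type and Kolmogorov-type statistics are
\[
W_n=\omega^2(\widetilde F_n),\qquad D_n=\eps(\widetilde F_n).
\]
Both are location and scale free. Since Theorems \ref{main} and \ref{omega} assume nothing about the distribution, they apply to $\widetilde F_n$ itself.

\begin{theorem}\label{power}
Fix a critical value $c_*>0$.
\begin{enumerate}
\item[(i)] For some $C$, $P_F(nW_n>c_*)\to1$ uniformly over continuous $F$ with $\delta_\infty(F)\ge Cn^{-1/3}$. If $r_n=o(n^{-1/3})$, there are continuous $F_n$ with $\delta_2(F_n)\ge r_n$ for large $n$, under which $P(nW_n>c_*)$ has the same limit as under normality.
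\item[(ii)] For some $C$, $P_F(\sqrt nD_n>c_*)\to1$ uniformly over continuous $F$ with $\delta_\infty(F)\ge Cn^{-1/2}\log n$. For some $c>0$, there are continuous $F_n$ with $\delta_2(F_n)\ge cn^{-1/2}\log n$ for large $n$, under which $P(\sqrt nD_n>c_*)$ has the same limit as under normality.
\end{enumerate}
Since $\delta_2\le\delta_\infty$, each rate is exact for both distances.
\end{theorem}

\begin{proof}
Almost surely $\alpha(\widetilde F_n)=1/n$, and
\begin{equation}\label{tri}
\delta_\infty(F)\le d(\widetilde F_n)+\|\widehat F_n-F\|.
\end{equation}
The last term is distribution free and $O_P(n^{-1/2})$. If $nW_n\le c_*$, then $d(\widetilde F_n)\le Cn^{-1/3}$ by Theorem \ref{omega}. If $\sqrt nD_n\le c_*$, then $d(\widetilde F_n)\le Cn^{-1/2}\log n$ by Theorem \ref{main}. This proves both positive statements, and it does so for any location estimator in place of $\bar X$.

For the negative statement in (i), we may enlarge $r_n$ so that $r_n\ge n^{-2/5}$. Let $F=F_n$ be constructed from \eqref{xi2} with $r=r_n$. For (ii), construct it from \eqref{xi1} with $\theta=\frac12$ and $\eps=c_*/\sqrt n$. Lemma \ref{constr} gives the required bounds on $\delta_2$. In both cases $F$ has mean zero and, for large $n$,
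\begin{equation}\label{dens}
|F'(x)-\phi(x)|\le n^{-1/4}(1+|x|)^{-3}.
\end{equation}

Let $X'=X\,1\{|X|\le\sqrt n\}$. By \eqref{dens},
\[
nP(X\ne X')\to0,\qquad\sqrt n\,EX'\to0,\qquad EX'^2\to1,\qquad n^{-1/2}E|X'|^3\to0.
\]
The covariances of $X'$ with indicators also converge to their normal values. By the theorems of Lyapunov and Donsker, $(\sqrt n(\widehat F_n-F),\sqrt n\bar X)$ has the same Gaussian limit $(\mathbb G,\zeta)$ as under $\Phi$.

Put $y=x+\bar X$ and $y'=x+A\bar X$. Then $\sqrt n(\widetilde F_n-\T\widetilde F_n)(x)=\sqrt n\Delta(y)+Y_n(y)$, where
\[
Y_n(y)=\sqrt n(\widehat F_n-F)(y)-\sqrt n(\T\widehat F_n-\T F)(y')-\sqrt n\big(\T F(y')-\T F(y)\big).
\]
By \eqref{dens}, the density of $\T F$ tends to $\phi$ uniformly. By telescoping, $\sqrt n(\T\widehat F_n-\T F)$ is a sum over $j$ of convolutions of $\sqrt n(\widehat F_n-F)(\cdot/a_j)$ with random laws that tend weakly, in probability, to $N(0,b_j^2)$. As $\mathbb G$ is bounded and uniformly continuous, $Y_n$ converges weakly in the supremum norm to
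\[
Y=\mathbb G-L\mathbb G-(A-1)\zeta\phi.
\]
The same holds under normality, where $\Delta=0$. The process $Y$ is centered Gaussian and continuous, and it vanishes at $\pm\infty$. It is not zero, since $Y-\mathbb G$ is smooth. So $\|Y\|$ and $\int Y^2d\Phi$ have no atom at $c_*$.

In case (i), $nW_n=\int(\sqrt n\Delta+Y_n)^2d\widehat F_n$ and
\[
E\int n\Delta^2d\widehat F_n=n\omega^2(F)\le Cnr_n^3\to0.
\]
So $nW_n$ converges in distribution to $\int Y^2d\Phi$, as under normality.

In case (ii), $\sqrt n|\Delta|$ is uniformly $o(1)$ on $|y|\le\sqrt R$. Outside this interval it is at most $c_*/2+o(1)$, while $Y_n$ is uniformly $o_P(1)$ there. Hence $P(\sqrt nD_n>c_*)\to P(\|Y\|>c_*)$.
\end{proof}

\subsubsection*{Example 1}

For $a_1=a_2=2^{-1/2}$, $W_n$ is the statistic $T_n(\widehat\theta)$ of \cite[Example 2]{cmo}. Compare it with the Cram\'er--von Mises statistic with estimated mean and variance. For continuous $F$ and every $G\in\mathcal N$ we have $\int(F-G)^2dG=\int(F-G)^2dF$, and so
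\[
\Big(\int(\widehat F_n-G)^2dG\Big)^{1/2}\ge\delta_2(F)-\|\widehat F_n-F\|.
\]
The classical test therefore detects all alternatives with $\delta_2(F)\ge r$ from $O(r^{-2})$ observations. By Theorem \ref{power}, the characterization based test needs of order $r^{-3}$ observations, and that many suffice. The Kolmogorov-type statistic $D_n$ needs of order $r^{-2}\log^2(1/r)$. No choice of positive coefficients changes these orders.

\subsubsection*{Example 2}

The loss can be removed while keeping the characterization. Consider the location and scale free statistic $\Lambda_n=\Lambda(\widetilde F_n)$.

Under $F=\Phi$, every sum $\sum_ja_jX_{i_j}$ is centered normal with variance at most $A^2$. In the expansion of $E(\T\widehat F_n(y)-\Phi(y))^2$, only $2m$-tuples with a repeated index contribute. Hence this mean square is at most $Cn^{-1}\bP(|y|/A)$, and the same bound holds for $\widehat F_n$. Consequently
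\[
\int(1+|y|)\big(|\widehat F_n-\Phi|+|\T\widehat F_n-\Phi|\big)dy=O_P(n^{-1/2}).
\]
Since also $\bar X=O_P(n^{-1/2})$, we get $\Lambda_n=O_P(n^{-1/2})$. So the exact null quantiles $c_n$ of $\Lambda_n$, at any fixed level, are $O(n^{-1/2})$.

By Theorem \ref{omega}(iii) and \eqref{tri}, the event $\Lambda_n\le c_n$ implies $\delta_\infty(F)\le Cc_n+\|\widehat F_n-F\|$. Hence the power tends to one uniformly over continuous $F$ with $\delta_\infty(F)\ge r_n$, whenever $\sqrt n\,r_n\to\infty$. This is the parametric rate, which no test can improve.

\begin{thebibliography}{99}
\bibitem{bcg} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Regularized distributions and entropic stability of Cram\'er's characterization of the normal law. arXiv:1504.02961, 2015.
\bibitem{cmo} M.~Cupari\'c, B.~Milo\v sevi\'c and M.~Obradovi\'c. Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020, 2020.
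\bibitem{durrett} R.~Durrett and T.~M. Liggett. Fixed points of the smoothing transformation. \emph{Z. Wahrsch. Verw. Gebiete}, 64:275--301, 1983.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{klr} A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{laha} R.~G. Laha and E.~Lukacs. On a linear form whose distribution is identical with that of a monomial. \emph{Pacific J. Math.}, 15:207--214, 1965.
\bibitem{linnik} Yu.~V. Linnik. Linear forms and statistical criteria, I, II. \emph{Ukrain. Mat. Zh.}, 5:207--243, 247--290, 1953.
\bibitem{litvinova} V.~V. Litvinova and Ya.~Yu. Nikitin. Kolmogorov tests of normality based on some variants of Polya's characterization. \emph{J. Math. Sci.}, 219:782--788, 2016.
\bibitem{meshalkin} L.~D. Meshalkin. On the robustness of some characterizations of the normal distribution. \emph{Ann. Math. Statist.}, 39:1747--1750, 1968.
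\bibitem{muliere} P.~Muliere and Ya.~Yu. Nikitin. Scale-invariant test of normality based on Polya's characterization. \emph{Metron}, 60:21--33, 2002.
\bibitem{nikitin} Ya.~Yu. Nikitin. Tests based on characterizations, and their efficiencies: a survey. arXiv:1707.01522, 2017.
\bibitem{polya} G.~P\'olya. Herleitung des Gau{\ss}schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.}, 18:96--108, 1923.
\bibitem{shiganov} I.~S. Shiganov. Metric approach to the stability investigation of the P\'olya theorem on a characterization of the normal distribution. In \emph{Stability Problems for Stochastic Models}, 145--154. VNIISI, Moscow, 1981 (in Russian).
\bibitem{yan} R.~V. Yanushkevichius. The estimates of stability of the characterization of the normal distribution given by G.~Polya theorem. \emph{Zap. Nauchn. Sem. LOMI}, 87:196--205, 1979. English translation: \emph{J. Soviet Math.}, 17:2358--2365, 1981.
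\end{thebibliography}

\end{document}
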